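# Spurious Memories and Symmetry Breaking: What a Hopfield Network Must Store Along With a Graph Orbit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield network can memorize all relabellings of any graph, but the known general construction does so by memorizing every graph with the same number of edges. We ask whether other weights, not required to respect the symmetry of the data, can be much more selective. For complete bipartite graphs on $v$ vertices they can, by a factor $2^{\Omega(v^2)}$. For most graphs they cannot: every network that memorizes the isomorphism class also memorizes a constant fraction of all graphs with the same number of edges. For Paley graphs, the largest fraction of regular graphs of the same degree that such a network can reject is $\exp(-\Theta(\log^2v))$. These bounds hold for every learning rule. They follow from a geometric theorem: near its center, the convex hull of the isomorphism class contains every point permitted by the cube, the edge count and simple degree bounds.

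## 1 Introduction

We study the spurious memories of classical Hopfield networks [1] that store graph-isomorphism classes. There is one neuron for each of the $n=\binom v2$ possible edges. Murray, Chan, Karhadkar and Hillar [2] proved that every class can be memorized, and that the minimum-norm learner does so from polynomially many examples. Their existence proof uses a network that only counts edges. If the graph has $m$ edges, this network has $\binom nm$ memories, of which at most $v!$ are wanted. They regard it as a poor choice for this reason, and leave the study of spurious memories to future work.

Our question is how many spurious memories are forced by the orbit itself. Among *all* networks that memorize an isomorphism class, how few memories can one have? Invariant networks have three parameters and see only degrees. A general network has about $v^4/8$ parameters, and each neuron can apply a different test. No individual graph outside the class is forced to be a memory. We show that, for most classes, a constant fraction of the edge counter's memories nevertheless survive.

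This bears on how orbit generalization should be read: for most graphs, accepting every relabelling entails accepting $2^{n-O(\log v)}$ unrelated graphs. It also gives a lower bound on approximating an isomorphism class by linear inequalities. Our contributions are the following.

1. **Edge counting is optimal up to a constant for most graphs.** For all but an $\epsilon$ fraction of graphs, every network memorizing the class has at least $c(\epsilon)\binom nm$ memories. The dependence on $\epsilon$ is necessary (Theorem 4.6).

2. **A sharp rate for Paley graphs.** A network memorizing a Paley class rejects at most an $\exp(-c\log^2v)$ fraction of the regular graphs of the same degree. This is attained up to the value of $c$ (Theorem 4.7).

3. **The center of the orbit polytope.** Within distance $c\log v$ of its centroid, the convex hull of a Paley class coincides with the polytope of all fractional regular graphs. A corresponding inclusion holds for random graphs (Theorem 4.4).

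4. **Symmetry breaking can help.** For complete bipartite graphs, some network has $2^{\Omega(v^2)}$ times fewer memories than every invariant one (Corollary 3.3). The problem therefore does not reduce to invariant parameters.

The difficulty is that a neuron's weights may span arbitrarily many scales. To compare the orbit with a random graph, we need one relabelling that matches the largest weights exactly and also correlates well with the rest. We embed a few heavy vertices one at a time, and then optimize over disjoint transpositions of the others.

### 1.1 Related work

**Spurious memories and graph orbits.** Hillar and Tran [3] constructed networks that store all cliques of a given size, and [2] treats arbitrary classes. Bruck and Roychowdhury [4] showed that the outer-product rule can create exponentially many spurious memories. To our knowledge, no earlier lower bound for these graph orbits applies to all weights. The group invariance theorem of Minsky and Papert [5] allows one to symmetrize a single threshold function with an invariant accepting set. Here symmetrizing can enlarge the memory set.

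**Linear descriptions of graph families.** Chandrasekaran, Parrilo and Willsky [6] study the convex hull of an isomorphism class. Jeroslow [7] and Kaibel and Weltge [8] bound the number of inequalities needed to describe a set of binary vectors exactly. Their argument uses pairs of excluded points whose connecting segment meets the convex hull. We use barycenters of large sets instead, which also rules out approximate descriptions.

**Overlaps and pseudorandomness.** Bollobás and Scott [9] use disjoint transpositions to bound the overlap of two weighted graphs under relabelling, and we borrow this device. They control the product of the positive and negative deviations, whereas we need a one-sided bound with some vertices pinned. Separating large from small weights is standard for halfspaces [10]. Embedding small graphs in Paley graphs by character sums goes back to [11, 12]. Our test vector in Appendix B.3.2 is modelled on the Max-Cut constructions of [13]. Lemma 4.5(a) is the standard level-one inequality, and part (b) uses simultaneous switchings in the spirit of [14].

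## 2 Preliminaries

**Notation:** Throughout, $v$ is sufficiently large, $n=\binom v2$, and $\ell=\log v$ is the natural logarithm. A vector $y\in\mathbb R^n$ is indexed by pairs of vertices, and is also viewed as a symmetric matrix with zero diagonal. Its row sums are $r_a(y)=\sum_by_{ab}$. The inner product and the norm $\|\cdot\|$ count each pair once, while $\|\cdot\|_F$ is the usual Frobenius norm.

**Graphs and orbits:** We identify a graph $G$ on $[v]$ with its edge indicator $x\in\{0,1\}^n$ and with its *sign matrix* $A=2x-\mathbf 1\in\{\pm1\}^n$. A *copy* of $A$ is a matrix $X_{ab}=A_{\pi a,\pi b}$, where $\pi$ is a permutation of $[v]$. The copies form the class $\mathcal I(G)$, and their convex hull is the *orbit polytope* $P(A)$.

Let $\mathcal X_m$ be the set of graphs with $m$ edges. For $v\equiv1\pmod 4$, let $\mathcal R$ be the set of $(v-1)/2$-regular graphs, that is, the sign matrices with zero row sums. If $v$ is also a prime power, the *Paley graph* is the element of $\mathcal R$ given by $A_{ab}=\chi(a-b)$, where $\chi$ is the quadratic character of $\mathbb F_v$.

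**Associative memory:** A network $\theta=(W,b)$, with $W$ symmetric and zero on the diagonal, has energy $E(x)=\frac12x^TWx+b^Tx$. Flipping neuron $e$ changes the energy by the *gap* $(1-2x_e)h_e(x)$, where $h_e(x)=(Wx+b)_e$. We write $\mathrm{Mem}(\theta)$ for the set of states all of whose gaps are positive. This is strict memorization in the sense of [2]. We call $\theta$ a *memorizer of $G$* if $\mathcal I(G)\subseteq\mathrm{Mem}(\theta)$.

## 3 Halfspaces, invariant parameters and symmetry breaking

Our lower bounds use only one property of Hopfield networks. All proofs are in Appendix B.

**Lemma 3.1.** *The set $\mathrm{Mem}(\theta)$ is the intersection of $\{0,1\}^n$ with $2n$ halfspaces, open or closed. The same holds for the set of fixed points of the dynamics.*

Conversely, a network can apply many linear tests at once, despite the symmetry of $W$.

**Lemma 3.2.** *Designate distinct neurons $e_1,\dots,e_t$ with $t\le n-m$. Let $\delta_1,\dots,\delta_t$ be affine functions of the undesignated neurons. There is a network with*
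$$\mathrm{Mem}(\theta)=\{x\in\mathcal X_m:\ \delta_i(x)>0\text{ for every } i \text{ with } x_{e_i}=1\}.$$

The case $t=0$ gives the memory set of the edge counter of [2]. Other choices give networks that are not invariant under relabelling.

**Corollary 3.3.**

1. *For every $G$ and every $G'\notin\mathcal I(G)$, some memorizer of $G$ does not memorize $G'$.*
2. *Let $G=K_{v/2,v/2}$. Every invariant memorizer of $G$ has at least $2^{n-O(v\log v)}$ memories, but some memorizer has at most $2^{0.94n}$.*

## 4 Storing isomorphism classes of random and Paley graphs

### 4.1 Pseudorandom and typical graphs

The improvement for $K_{v/2,v/2}$ exploits its lack of triangles. We now give conditions that exclude such improvements.

**Definition 4.1.** A set $D\subseteq[v]$ is *balanced* for $A$ if $|D|\ge v^{0.95}$ and
$$\Big|\sum_{z\in D}\prod_{s\in S}A_{zs}\Big|\le v^{3/4}\qquad\text{for all } S\subseteq[v] \text{ with } 1\le|S|\le v^{0.02}.$$
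We call $A$ *pseudorandom* if $[v]$ is balanced.

Paley graphs are pseudorandom by Weil's bound (A1). For irregular graphs we must also control the degrees. Put $\tau=\frac15\sqrt{v\ell}$.

**Definition 4.2.** Let $k\in\mathbb N$ and $\Delta>\tau$, and write $r_z=r_z(A)$. We call $A$ *$(k,\Delta)$-typical* if the following hold.

- **(T1)** The sets $[v]$ and $D_\pm=\{z:\pm r_z\ge\tau\}$ are balanced.
- **(T2)** We have $\max_z|r_z|\le2\sqrt{v\ell}$ and $\sum_zr_z^2\ge v^2/2$. Moreover, $|\sum_zr_z|\le v^{5/4}$, and $|\sum_zr_zA_{zs}|\le v^{5/4}$ for all $s$.
- **(T3)** For every sign matrix $F$ on $[k]$ and every $\sigma\in\{\pm1\}^k$, there are distinct $z_1,\dots,z_k$ with $A_{z_iz_j}=F_{ij}$ and $\sigma_ir_{z_i}>\Delta$ for all $i,j$.

**Lemma 4.3.** *Fix $k$ and $K\ge1$. Define $\Delta$ by $1-\Phi(\Delta/\sqrt v)=K/v$, where $\Phi$ is the standard normal distribution function.*

*(a) A uniformly random graph is $(k,\Delta)$-typical with probability at least $1-C_k/K-o(1)$, where $C_k$ depends only on $k$.*

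*(b) Uniformly over $m$ with $|2m-n|\le Kv$, the fraction of $Y\in\mathcal X_m$ with $\max_a|r_a(Y)|\le\Delta$ is $e^{-2K}+o(1)$.*

### 4.2 The center of the orbit polytope

We compare $P(A)$ with
$$\mathcal K=\Big\{y\in[-1,1]^n:\ \sum_ey_e=\sum_eA_e,\quad |r_a(y)|\le\Delta\text{ for all }a\Big\}.$$

**Theorem 4.4.** *Suppose that one of the following holds.*

- **(R)** *$A\in\mathcal R$ is pseudorandom, $\Delta=0$, and $T=\ell^2/1000$.*
- **(T)** *$A$ is $(k,\Delta)$-typical for a fixed $k$, and $T=k\ell/50$.*

*Then every $y\in\mathcal K$ with $\|y\|^2\le T-4$ lies in $P(A)$.*

The radius is much larger than $1$, so the region in the theorem meets many faces of the cube. This is what allows us to handle weights of very different sizes.

### 4.3 Counting spurious memories

If a halfspace contains the orbit, the barycenter of any set of graphs outside it lies outside $P(A)$. Large sets, however, have barycenters close to the origin.

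**Lemma 4.5.** *Let $y$ be the average of a nonempty set $\mathcal B$ of sign matrices.*

*(a) If $|\mathcal B|=p2^n$, then $\|y\|^2\le2\log(1/p)$.*

*(b) If $\mathcal B\subseteq\mathcal R$ and $|\mathcal B|=p|\mathcal R|$ with $p\ge e^{-v}$, then $\|y\|\le C\big(1+\sqrt{\log(1/p)}\big)$ for an absolute constant $C$.*

Combining this with Theorem 4.4 gives our main results.

**Theorem 4.6.** *For every $\epsilon>0$ there is $c>0$ such that, for large $v$, all but an $\epsilon$ fraction of the graphs $G$ on $[v]$ have the following property. If $G$ has $m$ edges, then every memorizer $\theta$ of $G$ satisfies*
$$|\mathrm{Mem}(\theta)\cap\mathcal X_m|\ge c\binom nm.$$
*For any fixed $d\in\mathbb N$, the same holds, with $c=c(\epsilon,d)$, for every intersection of $v^d$ halfspaces containing $\mathcal I(G)$.*

*Conversely, for every $c>0$, the fraction of graphs having a memorizer with fewer than $c\binom nm$ memories is bounded away from zero as $v\to\infty$.*

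Since the edge counter has exactly $\binom nm$ memories, this determines the optimum up to a constant factor. The networks in the converse statement test the maximum degree. Among regular graphs such tests are useless, and the conclusion is much stronger.

**Theorem 4.7.** *There are absolute constants $c,C>0$ such that, for large $v$, every pseudorandom $G\in\mathcal R$ satisfies*
$$e^{-C\log^2v}\ \le\ \max_{\theta\text{ a memorizer of }G}\frac{|\mathcal R\setminus\mathrm{Mem}(\theta)|}{|\mathcal R|}\ \le\ e^{-c\log^2v}.$$
*In particular, this holds for Paley graphs. Moreover, in case (R) the set $\mathcal K\setminus P(A)$ contains a point of norm $O(\log v)$, so the radius in Theorem 4.4 has the optimal order.*

The non-isomorphism certificate proposed in [2] checks whether a second graph is rejected by an invariant memorizer of the first. By Theorem 4.7, if the first graph is a Paley graph, this check fails on almost every graph in $\mathcal R$, even if the invariant network is replaced by an arbitrary fixed memorizer.

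## 5 Conclusions, Limitations and Future Work

For most graphs, no Hopfield network that stores the isomorphism class is more than a constant factor more selective than an edge counter. Changing the learning rule cannot remove these spurious memories. Since the proofs only count halfspaces, neither can asymmetric weights or requiring the agreement of polynomially many networks.

Our results are asymptotic, and we have not optimized the constants. They concern graphs of density about $1/2$, and they count memories without measuring their basins. The optimal number of memories for structured classes, such as cliques and complete bipartite graphs, remains open. Networks with hidden neurons or higher-order energies fall outside Lemma 3.1.

## Appendix A Background

We use Hoeffding's inequality and the following known facts.

**(A1) Weil's bound** [15, Theorem 5.41]. For nonempty $S\subseteq\mathbb F_v$, we have $|\sum_z\prod_{s\in S}\chi(z-s)|\le(|S|-1)\sqrt v$.

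**(A2) Sums of signs** [16, Chapter VII]. Let $S_N$ be a sum of $N$ independent uniform signs. If $t\to\infty$ and $t=o(N^{1/6})$, then $\mathbb P(S_N>t\sqrt N)\sim1-\Phi(t)$. Uniformly for $s=O(\sqrt N)$ with $s\equiv N\pmod 2$, we have $\mathbb P(S_N=s)\sim\sqrt{2/(\pi N)}\,e^{-s^2/2N}$.

**(A3) Convex concentration** [17]. If $f$ is convex and $1$-Lipschitz, and $Y$ is uniform on $\{\pm1\}^n$, then $\mathbb P(|f(Y)-\operatorname{median}f(Y)|\ge t)\le4e^{-t^2/16}$.

**(A4) Regular graphs** [18]. If $d=v/2+O(1)$ and $dv$ is even, there are $2^ne^{-O(v\log v)}$ labelled $d$-regular graphs.

**(A5) Conditional means.** If $\mathbb Ee^{tD}\le e^{t^2\sigma^2/2}$ for all $t>0$ and $\mathbb P(\mathcal B)=p>0$, then $\mathbb E[D\mid\mathcal B]\le\sigma\sqrt{2\log(1/p)}$. Indeed, Jensen's inequality gives $e^{t\mathbb E[D\mid\mathcal B]}\le e^{t^2\sigma^2/2}/p$, and one optimizes over $t$.

## Appendix B Proofs of results

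### B.1 Proofs for Section 3

*Proof of Lemma 3.1.* Take $M>\max_{e,x}|h_e(x)|$. On the cube, the gap at $e$ is positive exactly when
$$h_e(x)+Mx_e>0\quad\text{and}\quad -h_e(x)+M(1-x_e)>0.$$
For fixed points, make the first inequality weak. ∎

*Proof of Lemma 3.2.* For large $M$, take
$$E(x)=M\Big(\sum_ex_e-m\Big)^2+\sum_{i=1}^tx_{e_i}\big(M-\delta_i(x)\big).$$
Since $x_e^2=x_e$, this is a Hopfield energy up to an additive constant. Flipping an undesignated neuron changes the second term by an amount bounded independently of $M$.

If $x$ has more than $m$ edges, switching off any active neuron lowers the energy. If it has fewer, some undesignated neuron is inactive, and switching it on lowers the energy. If $x\in\mathcal X_m$, the gap at an active neuron $e_i$ is $\delta_i(x)$, and all other gaps are positive. ∎

*Proof of Corollary 3.3.* For part 1, take $t=0$ if the edge counts differ. Otherwise designate one edge of $G'$, and let $\delta_1$ be the Hamming distance to $G'$ on the remaining coordinates.

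For part 2, recall from [2] that an invariant network has one bias, one weight for pairs of edges sharing a vertex, and one weight for disjoint pairs. Its gap at $ab$ therefore depends only on $x_{ab}$, the edge count and $\deg a+\deg b$. If it memorizes $G$, it memorizes every $v/2$-regular graph, and (A4) applies.

On the other hand, a Steiner triple system on $v-O(1)$ points gives $t=(1-o(1))n/3$ edge-disjoint triangles $\{e_i,f_i,g_i\}$. Lemma 3.2 with $\delta_i=2-x_{f_i}-x_{g_i}$ gives a memorizer of $G$ with at most $(7/8)^t2^n\le2^{0.94n}$ memories. ∎

### B.2 Proof of Lemma 4.3

**Condition (T1).** By (A2), $\mathbb E|D_\pm|=v^{0.98-o(1)}$. The events $z\in D_+$ and $z'\in D_+$ are independent given $A_{zz'}$, and this conditioning changes their probabilities by $O(v^{-1/2})$. Hence $\operatorname{Var}|D_+|=O(v)$, and likewise for $D_-$. So $|D_\pm|\ge v^{0.95}$ with probability $1-o(1)$.

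Fix $S$ with $1\le|S|\le v^{0.02}$, and put $D^S_\pm=\{z\notin S:\pm\sum_{t\notin S}A_{zt}\ge\tau\}$. Given the graph outside $S$, the products $\prod_{s\in S}A_{zs}$ for $z\notin S$ are independent uniform signs. Their sums over $[v]\setminus S$, $D_+^S$ and $D_-^S$ are therefore at most $v^{3/4}/2$ in absolute value, except with probability $6e^{-\sqrt v/8}$. This permits a union bound over $S$.

The sets $D_\pm$ and $D^S_\pm$ differ only inside $S\cup\{z:||r_z|-\tau|\le v^{0.02}\}$. The second set does not depend on $S$ and has expected size $O(v^{0.52})$. Markov's inequality now gives (T1) with probability $1-o(1)$.

**Condition (T2).** The bound on $\max_z|r_z|$ follows from Hoeffding's inequality. The sums $\sum_zr_z$ and $\sum_zr_z^2$ have means $0$ and $v(v-1)$, and variances $O(v^2)$ and $O(v^3)$, so Chebyshev's inequality applies. Finally,
$$\sum_zr_zA_{zs}=v-1+\sum_{z\ne s}(r_z-A_{zs})A_{zs}.$$
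The coefficients $r_z-A_{zs}$ are independent of the edges at $s$. When they are $O(\sqrt{v\ell})$, the right side exceeds $v^{5/4}$ in absolute value with conditional probability $e^{-\Omega(\sqrt v/\ell)}$. So (T2) holds with probability $1-o(1)$.

**Condition (T3).** Fix $j$, distinct vertices $z_1,\dots,z_j$, signs $\sigma_i$, and a graph $F$ on these vertices. Given the induced graph, the $r_{z_i}$ are independent sums of $v-j$ signs, shifted by $O(1)$. Since $\Delta\sim\sqrt{2v\ell}$, (A2) gives
$$\mathbb P\big(z_1,\dots,z_j\text{ induce }F,\ \sigma_ir_{z_i}>\Delta\ \forall i\big)=(1+o(1))\,2^{-\binom j2}(K/v)^j.\tag{1}$$
Let $N$ count the $k$-tuples realizing a given pair $(F,\sigma)$. By (1), $\mathbb EN\to2^{-\binom k2}K^k$. In $\mathbb EN^2$, disjoint pairs of tuples contribute $(1+o(1))(\mathbb EN)^2$, and overlapping pairs contribute $O_k(K^{2k-1})$. Thus $\mathbb P(N=0)\le O_k(1/K)+o(1)$. A union bound over $(F,\sigma)$ proves (a).

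**Part (b).** We claim that (1) also holds conditionally on $\sum_eA_e=2m-n$, an event of probability $\Theta_K(1/v)$. The event in (1) depends on $O(v)$ signs. Their sum exceeds $v^{2/3}$ in absolute value with probability $e^{-\Omega(v^{1/3})}$, which is negligible. For any smaller value of their sum, (A2) shows that the remaining signs complete the total to $2m-n$ with probability $(1+o(1))\mathbb P(\sum_eA_e=2m-n)$. This proves the claim.

It follows that, in $\mathcal X_m$, the number of vertices with $|r_z|>\Delta$ has $j$th factorial moment tending to $(2K)^j$. It is therefore asymptotically Poisson with mean $2K$. ∎

### B.3 Proof of Theorem 4.4

Assume (R) or (T). Implied constants may depend on $k$, and we set $k=0$ in case (R). In both cases $T\le\ell^2/1000$ for large $v$. The theorem follows from an embedding statement.

**Proposition B.1.** *For every $y\in\mathcal K$ with $\|y\|^2\le T$, there is a copy $X$ of $A$ such that*

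*(i) $X_e=y_e$ whenever $|y_e|=1$;*

*(ii) $\sigma r_a(X)\ge\Delta$ whenever $\sigma r_a(y)=\Delta$ with $\sigma=\pm1$;*

*(iii) $\langle y,X\rangle\ge\|y\|^2-2$.*

*Proof of Theorem 4.4.* Suppose that $y_0\in\mathcal K\setminus P(A)$ and $\|y_0\|^2\le T-4$. Choose $\psi$ with $\langle\psi,y_0\rangle>\langle\psi,X\rangle$ for every copy $X$. After a small perturbation, $\psi$ has a unique maximizer on $\mathcal K$, which is a vertex of $\mathcal K$. Apart from the cube constraints, $\mathcal K$ is defined through the $v$ linear forms $r_a$. So this vertex has at least $n-v>T$ coordinates equal to $\pm1$.

Let $y(t)$ be the Euclidean projection of $t\psi$ onto $\mathcal K$. It is continuous in $t$, satisfies $\|y(0)\|\le\|y_0\|$, and tends to that vertex as $t\to\infty$. Choose $t>0$ so that $y=y(t)$ has $\|y\|^2=T$, and take $X$ from Proposition B.1.

The vector $\nu=t\psi-y$ lies in the normal cone of $\mathcal K$ at $y$, so $\langle\nu,y-y_0\rangle\ge0$. It is a multiple of $\mathbf 1$ plus a nonnegative combination of outer normals of the constraints active at $y$. Since $\sum_eX_e=\sum_ey_e$, properties (i) and (ii) give $\langle\nu,X-y\rangle\ge0$. Therefore
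$$t\langle\psi,X-y_0\rangle\ge\langle y,X\rangle-\langle y,y_0\rangle\ge T-2-\tfrac12\big(\|y\|^2+\|y_0\|^2\big)\ge0,$$
a contradiction. ∎

To prove the proposition, fix $y$ and put
$$\eta=v^{-0.01},\qquad U=\Big\{a:\sum_by_{ab}^2>\eta\Big\},\qquad R=[v]\setminus U,\qquad L=|R|.$$
Then $|U|\le2T/\eta\le v^{0.02}$. Every pair with $|y_e|=1$ lies inside $U$.

#### B.3.1 Embedding the heavy vertices

**Lemma B.2.** *There is an injection $\pi:U\to[v]$ such that every copy $X$ obtained by extending $\pi$ satisfies (i), (ii), and*
$$\sum_{e\subseteq U}y_e(X_e-y_e)\ge-o(1),\qquad r_a(y)\big(r_a(X)-r_a(y)\big)\ge0\quad\text{for all }a\in U.\tag{2}$$

*Proof.* Let $U_0=\{a:|r_a(y)|>\tau\}$, which is empty in case (R). By Cauchy–Schwarz, $U_0\subseteq U$ and $\sum_ar_a(y)^2\le2vT$. So in case (T) we have $|U_0|\le 2vT/\tau^2=k$. Using (T3), place $U_0$ so that $y_eX_e=|y_e|$ for $e\subseteq U_0$, and $\operatorname{sign}(r_a(y))\,r_a(X)>\Delta$ for $a\in U_0$. This secures (ii), which is automatic in case (R).

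Among any $j$ vertices, the sum of $|y_e|$ over internal pairs is at most $j\sqrt{T/2}$. So one of them has total absolute weight at most $\sqrt{2T}$ to the others. Repeatedly remove such a vertex from $U\setminus U_0$, and list the vertices in reverse order of removal, after $U_0$. If $B$ is the set of vertices preceding $a\in U\setminus U_0$, then
$$\prod_{b\in B}(1+|y_{ab}|)\le e^{\sqrt{2T}+k}\le v^{0.05}.\tag{3}$$

We place the vertices in this order. In case (R), take $D=[v]$. In case (T), take $D=D_+$ if $r_a(y)\ge0$, and $D=D_-$ otherwise. For $z$ uniform on $D\setminus\pi(B)$, define
$$p(z)=\prod_{b\in B}(1+y_{ab}A_{z,\pi b})\ge0.$$
Since $D$ is balanced, every nonempty product of distinct signs $A_{z,\pi b}$ has mean $O(v^{-0.2})$. Expanding and using (3),
$$\mathbb E\,p(z)=1+O(v^{-0.15}),\qquad \mathbb E\,p(z)A_{z,\pi b}=y_{ab}+O(v^{-0.15}).$$
Averaging with weights $p$, we find $z$ with $p(z)>0$ and
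$$\sum_{b\in B}y_{ab}(A_{z,\pi b}-y_{ab})\ge-O(|U|v^{-0.15}).$$
Set $\pi a=z$. Positivity of $p(z)$ gives (i) for the new pairs. The total loss over all steps is $O(|U|^2v^{-0.15})=o(1)$. The second part of (2) follows from the placement of $U_0$ and the choice of $D$. ∎

Let $\bar y$ be the average of $y$ over all relabellings that fix $U$ pointwise. This is an orthogonal projection of $y$. We claim that every extension of $\pi$ satisfies
$$\langle\bar y,X\rangle-\|\bar y\|^2=\langle\bar y,X-y\rangle\ge-o(1).\tag{4}$$
All row sums of $X$ and $y$ are $O(v^{3/4})$. We split the pairs into three kinds.

- Inside $U$ we have $\bar y=y$, and (2) applies.
- For $u\in U$ and $b\in R$, the value $\bar y_{ub}=(r_u(y)+O(|U|))/L$ does not depend on $b$. These pairs contribute $L^{-1}\sum_{u}r_u(y)(r_u(X)-r_u(y))+O(|U|^2v^{-1/4})$, which is at least $-o(1)$ by (2).
- Inside $R$, $\bar y$ is a constant of size $O(\sqrt T/v)$. Since $X-y$ has total sum zero, its sum over these pairs is $O(|U|v^{3/4})$. The contribution is $o(1)$.

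This proves (4).

#### B.3.2 Arranging the light vertices

**Lemma B.3.** *Let $w=y-\bar y$. Some extension of $\pi$ satisfies $\langle w,X\rangle\ge\|w\|^2-1$.*

Since $\|y\|^2=\|\bar y\|^2+\|w\|^2$, adding this to (4) gives (iii) and completes the proof of Proposition B.1.

*Proof.* From now on, $\pi$ is a uniformly random extension. Write $Z=\langle w,X\rangle$, and let $Z^*$ be its maximum over all extensions. The vector $w$ vanishes inside $U$. It sums to zero inside $R$, and also between each $u\in U$ and $R$. Thus $\mathbb EZ=0$, which settles the case $\|w\|\le1$. We assume $\|w\|>1$ and show that $Z^*=\Omega(\ell^3)$. This suffices because $\|w\|^2\le T$.

For any set of one to four distinct pairs, each meeting $R$,
$$\mathbb E\prod_eX_e=O(v^{-1/4}).\tag{5}$$
To see this, choose an endpoint in $R$ and condition on the images of all other endpoints. Its image is uniform outside a set of size $|U|+O(1)$, so pseudorandomness applies.

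**Decomposition.** For distinct $a,b\in R$, put
$$\phi_a=\frac1{L-2}\sum_{c\in R}w_{ac},\qquad q_{ab}=w_{ab}-\phi_a-\phi_b,$$
and set $q=0$ on all other pairs. Then $\sum_a\phi_a=0$, and $q$ has zero row sums. Hence, for each pair $e\subseteq R$,
$$\sum_{e':\,|e'\cap e|=1}q_{e'}=-2q_e,\qquad\sum_{e':\,e'\cap e=\emptyset}q_{e'}=q_e.\tag{6}$$
Let $R'=[v]\setminus\pi(U)$, and let $\rho_z=(L-2)^{-1/2}\sum_{z'\in R'}A_{zz'}$. For $a\in R$ and $z\in R'$, define vectors in $\mathbb R^{|U|+1}$ by
$$f_a=\big((w_{au})_{u\in U},\ \sqrt{L-2}\,\phi_a\big),\qquad g_z=\big((A_{z,\pi u})_{u\in U},\ \rho_z\big).$$
Then $\sum_af_a=0$, and
$$Z=\langle q,X\rangle+\sum_{a\in R}\langle f_a,g_{\pi a}\rangle,\qquad\|w\|^2=\|q\|^2+\sum_{a\in R}\|f_a\|^2.\tag{7}$$
The rows of $w$ indexed by $R$ have norm at most $\sqrt\eta+\sqrt{2T/L}=O(\sqrt\eta)$. By Cauchy–Schwarz, each $f_a$ and each row of $q$ also has norm $O(\sqrt\eta)$.

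**Transpositions.** Take a matching $(a_i,b_i)_{i\le h}$ of $R$, with $h=\lfloor L/2\rfloor$, to be chosen below. For a matrix $M$, define the symmetric $h\times h$ matrix $\partial M$ with zero diagonal by
$$(\partial M)_{ij}=M_{a_ia_j}-M_{a_ib_j}-M_{b_ia_j}+M_{b_ib_j}\qquad(i\ne j).$$
For $\xi\in\{\pm1\}^h$, exchange $\pi a_i$ and $\pi b_i$ whenever $\xi_i=-1$. The resulting value of $Z$ is a multilinear polynomial
$$Z(\xi)=Z_0+\alpha^T\xi+\tfrac12\xi^T\beta\xi,\qquad\beta_{ij}=\tfrac14Q_{ij}(\partial X)_{ij},\qquad Q=\partial q.$$
For each fixed $\xi$, the modified extension is again uniform, so $\mathbb EZ_0=0$. By multilinearity, $Z^*\ge Z(\xi)$ for every $\xi\in[-1,1]^h$.

**Case 1: $\|q\|\ge\ell^{-11}$.** Average $Q_{12}^2$ over a uniformly random matching. By (6), the cross terms are nonnegative, so the average is at least $4\|q\|^2/\binom L2$. We can therefore fix a matching with $\|Q\|_F^2\ge\|q\|^2$. Every matching has $\|Q\|_F^2\le8\|q\|^2$.

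Comparing $\xi$ with $-\xi$ gives $Z^*\ge Z_0+\frac12\xi^T\beta\xi$ on $[-1,1]^h$. Let $\varepsilon$ be an independent uniform sign vector, and take
$$\xi=\tfrac12(I+\lambda\beta)\varepsilon,\qquad\lambda=\ell^{25}.$$
The rows of $\beta$ have norm $O(\sqrt\eta)$. By Hoeffding's inequality, $\xi\in[-1,1]^h$ except with probability $2v\exp(-\Omega(\lambda^{-2}\eta^{-1}))$, which is smaller than any power of $v$. On the exceptional event, we use $Z^*\ge Z_0$ and $|\xi^T\beta\xi|\le v^{O(1)}$. Averaging over $\varepsilon$ and $\pi$ gives
$$Z^*\ge\frac\lambda4\,\mathbb E\|\beta\|_F^2+\frac{\lambda^2}8\,\mathbb E\operatorname{tr}\beta^3-o(1).$$

By (5), $\mathbb E(\partial X)_{ij}^2=4+o(1)$. The mean of $(\partial X)_{ij}(\partial X)_{jl}(\partial X)_{li}$ is the same for all distinct $i,j,l$, and it is $O(v^{-1/4})$ by (5). Hence
$$\mathbb E\|\beta\|_F^2=\big(\tfrac14+o(1)\big)\|Q\|_F^2,\qquad|\mathbb E\operatorname{tr}\beta^3|=O(v^{-1/4})\,|\operatorname{tr}Q^3|=O(v^{-1/4}\ell^3).$$
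It follows that $Z^*\ge(\frac1{16}-o(1))\ell^3$.

**Case 2: $\|q\|<\ell^{-11}$.** We first show that if $f=f_a-f_b$, and $z,z'$ are uniformly random distinct elements of $R'$, then
$$\mathbb E|\langle f,g_z-g_{z'}\rangle|=\Omega(\|f\|/\ell).\tag{8}$$
Write $f=(f',t)$ and $\langle f,g_z\rangle=V+t\rho_z$, where $V=\sum_uf'_uA_{z,\pi u}$. Since $\|f'\|_1\le v^{0.01}\|f'\|$, (5) gives
$$\operatorname{Var}V=(1+o(1))\|f'\|^2,\qquad\mathbb EV^4=O(\|f'\|^4).$$
Note that $\rho_z=(r_z(A)+O(|U|))/\sqrt{L-2}$.

- Under (T), condition (T2) gives $|\rho_z|\le3\sqrt\ell$ and $\operatorname{Var}\rho_z\ge\frac12-o(1)$. It also gives $\operatorname{Cov}(\rho_z,A_{z,\pi u})=O(v^{-1/4})$, so $\operatorname{Cov}(\rho_z,V)=o(\|f'\|)$.
- Under (R), we have $\rho_z=o(1)$. Also $w$ has zero row sums, so $t=-\sum_uf'_u/\sqrt{L-2}=o(\|f'\|)$.

Either way, $\langle f,g_z\rangle$ has variance at least $\|f\|^2/3$ and fourth moment $O(\ell^2\|f\|^4)$. Applying $\mathbb E|\Gamma|\ge(\mathbb E\Gamma^2)^{3/2}(\mathbb E\Gamma^4)^{-1/2}$ to $\Gamma=\langle f,g_z-g_{z'}\rangle$ proves (8).

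Put $d_i=\|f_{a_i}-f_{b_i}\|$. Since $\sum_af_a=0$, the average of $\sum_id_i^2$ over matchings is $\frac{2h}{L-1}\sum_a\|f_a\|^2$, which is at least $\frac12$ by (7). Fix a matching with $\sum_id_i^2\ge\frac12$. Every matching has $\sum_id_i^2\le2T$.

In (7), the sum over $a$ contributes to $Z(\xi)$ a constant of mean zero plus $\sum_i\gamma_i\xi_i$, where
$$\gamma_i=\tfrac12\langle f_{a_i}-f_{b_i},\,g_{\pi a_i}-g_{\pi b_i}\rangle.$$
Choose $\xi_i=\ell^4d_i\operatorname{sign}\gamma_i$. Since $d_i=O(\sqrt\eta)$, this point lies in $[-1,1]^h$, and $\|\xi\|^2\le\ell^{10}$. By (8), $\mathbb E\sum_i\gamma_i\xi_i=\Omega(\ell^3)$.

The term $\langle q,X\rangle$ contributes a multilinear polynomial $Z_q(\xi)$ of degree two. By Cauchy–Schwarz, $|Z_q(\xi)|$ is at most $1+\|\xi\|^2$ times the Euclidean norm of its coefficient vector. By Parseval's identity, the mean square of that norm is $\mathbb E\langle q,X\rangle^2$. For distinct $a,b,c,d\in R$, (6) gives
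$$\mathbb E\langle q,X\rangle^2=\|q\|^2\big(1-2\,\mathbb EX_{ab}X_{ac}+\mathbb EX_{ab}X_{cd}\big)\le4\|q\|^2.$$
Thus $\mathbb E|Z_q(\xi)|\le2\ell^{-11}(1+\ell^{10})=o(1)$, and $Z^*\ge\mathbb EZ(\xi)=\Omega(\ell^3)$. ∎

### B.4 Proof of Lemma 4.5

For (a), let $Y$ be uniform on $\{\pm1\}^n$, and apply (A5) with $D=\langle y,Y\rangle$ and $\sigma=\|y\|$.

For (b), let $Y$ be uniform on $\mathcal R$. Take a matching of $[v]$ with $h=(v-1)/2$ ordered pairs, and define $\partial$ as above. Put $s_{ij}=\pm1$ if $(\partial Y)_{ij}=\pm4$, and $s_{ij}=0$ otherwise.

When $s_{ij}\ne0$, negating the corresponding four entries of $Y$ preserves all degrees and negates $s_{ij}$. These blocks of entries are disjoint. So, given which $s_{ij}$ are nonzero, their signs are independent and uniform. Since $\sum_{i<j}(\partial y)_{ij}^2\le4\|y\|^2$, the sum $\sum_{i<j}(\partial y)_{ij}s_{ij}$ satisfies the hypothesis of (A5) with $\sigma=2\|y\|$. By convexity, so does its average $D(Y)$ over all matchings. Therefore
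$$\mathbb E[D\mid\mathcal B]\le\|y\|\sqrt{8\log(1/p)}.\tag{9}$$

We now compute $D$. For matched pairs $(a,b)$ and $(c,d)$, the corresponding value $s$ satisfies
$$\begin{aligned}8s={}&Y_{ac}-Y_{ad}-Y_{bc}+Y_{bd}+Y_{ac}Y_{ad}Y_{bc}\\&-Y_{ac}Y_{ad}Y_{bd}-Y_{ac}Y_{bc}Y_{bd}+Y_{ad}Y_{db}Y_{bc}.\end{aligned}$$
Exchanging $a$ with $b$, or $c$ with $d$, negates $s$. So $D$ is $4\binom h2$ times the average of $y_{ac}s$ over distinct $a,b,c,d$.

Fix $a,c$ and average over $b,d$. In every term except the first and the last, one of $b,d$ appears exactly once. Since the row sums vanish, each such term averages to $O(1/v)$. The last term averages to $((Y^3)_{ac}+O(v))/((v-2)(v-3))$. Hence
$$D=\kappa\Big(\langle y,Y\rangle+O\big(\|y\|(1+v^{-2}\|Y^3\|_F)\big)\Big),\qquad\kappa=\frac1{2n}\binom h2\to\frac18.\tag{10}$$

It remains to bound $\|Y^3\|_F=(\operatorname{tr}Y^6)^{1/2}$. The Schatten norm $(\operatorname{tr}Y^6)^{1/6}$ is convex and $\sqrt2$-Lipschitz on $\mathbb R^n$. For an unrestricted uniform sign matrix, $\mathbb E\operatorname{tr}Y^6=O(v^4)$, because a contributing closed walk visits at most four vertices. By (A3), there is an absolute constant $C$ such that at most $2^ne^{-\Omega(v^{4/3})}$ sign matrices have $\|Y^3\|_F>Cv^2$.

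By (A4), $|\mathcal B|\ge2^ne^{-O(v\log v)}$. Also $\|Y^3\|_F\le v^3$ always. Thus $\mathbb E[\|Y^3\|_F\mid\mathcal B]=O(v^2)$. Now (9) and (10) give
$$\|y\|^2\le O(\|y\|)\big(1+\sqrt{\log(1/p)}\big),$$
as required. ∎

### B.5 Proof of Theorem 4.6

By Lemma 3.1, Hopfield networks are covered by the case $d=2$. Put $k=100(d+2)$, choose $K\ge1$ with $C_k/K+1/(2K^2)<\epsilon$, and take $\Delta$ from Lemma 4.3. By that lemma and Chebyshev's inequality, all but an $\epsilon$ fraction of graphs are $(k,\Delta)$-typical and satisfy $|2m-n|\le Kv$. Fix such a graph $G$.

The set $\mathcal T=\mathcal K\cap\{\pm1\}^n$ is contained in $\mathcal X_m$. By Lemma 4.3(b), it has $(e^{-2K}+o(1))\binom nm$ elements. By (A2), $\binom nm=\Theta_K(2^n/v)$.

Let $H$ be a halfspace containing $\mathcal I(G)$, and suppose that $\mathcal T\setminus H$ is nonempty. Both $H$ and its complement are convex, so the barycenter $y$ of $\mathcal T\setminus H$ lies in $\mathcal K\setminus P(A)$. Theorem 4.4 gives $\|y\|^2>T-4$. By Lemma 4.5(a),
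$$|\mathcal T\setminus H|\le2^ne^{2-T/2}=e^2\,2^nv^{-d-2}.$$
Thus $v^d$ such halfspaces remove only $o\big(\binom nm\big)$ elements of $\mathcal T$, and we may take $c=e^{-2K}/2$.

For the converse, fix any $K\ge1$ and the corresponding $\Delta$. By Chebyshev's inequality and Lemma 4.3(b), a fraction at least $e^{-2K}/2-o(1)$ of all graphs satisfy $|2m-n|\le Kv$ and $\max_a|r_a|\le\Delta$. For such a graph $G$, apply Lemma 3.2 with designated neurons $e_a=\{a,a+1\}$, indices taken modulo $v$, and
$$\delta_a(x)=\Delta+3-\sum_{b\notin\{a-1,a,a+1\}}(2x_{ab}-1).$$
The resulting network is a memorizer of $G$. It rejects every graph in which some vertex $a$ has $x_{e_a}=1$ and $r_a>\Delta+5$.

Apply the factorial moment computation of Appendix B.2, conditioning also on the edges $e_{z_1},\dots,e_{z_j}$. This shifts each row sum by $O(1)$ and contributes a factor $2^{-j}$. So in $\mathcal X_m$ the number of such vertices is asymptotically Poisson with mean $K/2$. The network therefore has at most $(e^{-K/2}+o(1))\binom nm$ memories, and $K$ can be taken as large as we wish. ∎

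### B.6 Proof of Theorem 4.7

Let $H$ be a halfspace containing $\mathcal I(G)$, and put $p=|\mathcal R\setminus H|/|\mathcal R|$. If $p\ge e^{-v}$, the barycenter of $\mathcal R\setminus H$ lies in $\mathcal K\setminus P(A)$. Theorem 4.4 and Lemma 4.5(b) then give
$$\sqrt{\ell^2/1000-4}\le C\big(1+\sqrt{\log(1/p)}\big).$$
So in all cases $p\le e^{-\Omega(\ell^2)}$. Summing over the $2n$ halfspaces of Lemma 3.1 proves the upper bound.

For the lower bound, let $s=\Theta(\ell)$, and call the graph induced on $[s]$ a *pattern*. The graphs in $\mathcal R$ with a given pattern have a barycenter of squared norm at least $\binom s2$. By Lemma 4.5(b), each pattern therefore has density at most $e^{-c_0s^2}$ in $\mathcal R$, for an absolute constant $c_0>0$.

Take $s=\lceil2\ell/c_0\rceil$. At most $v^s$ patterns occur in copies of $G$, and their total density is at most $v^se^{-c_0s^2}=o(1)$. By symmetry, half of the graphs in $\mathcal R$ contain the edge $\{1,2\}$. Hence some pattern $F$ contains this edge, occurs in no copy of $G$, and has density at least
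$$\tfrac14\,2^{-\binom s2}=e^{-O(\ell^2)}.$$

Apply Lemma 3.2 with $e_1=\{1,2\}$, and with $\delta_1$ the Hamming distance to $F$ on the other pairs in $[s]$. The resulting network is a memorizer of $G$ and rejects every graph with pattern $F$. This proves the lower bound.

Finally, let $y$ be the barycenter of the graphs in $\mathcal R$ with pattern $F$. Then $y\in\mathcal K$, and $\|y\|=O(\ell)$ by Lemma 4.5(b). It lies on a face of the cube that contains no copy of $A$, so $y\notin P(A)$. ∎
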